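# NON-SCALAR STRONGLY POSITIVE OPERATORS UNDER RENORMINGS OF SUPERREFLEXIVE SPACES AND A LARGE CARDINAL THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many viscosity approximation schemes in Banach spaces contain a strongly positive linear operator $A$, whose definition requires the norm of $aI-bA$ to equal its numerical radius. We ask whether $A$ can always be chosen different from a multiple of the identity. For an infinite-dimensional real superreflexive space $X$, we prove that every equivalent smooth norm admits a non-scalar strongly positive operator if and only if the density of $X$ has a partition property, called here the shift property. If the property fails, then for a residual set of uniformly convex and uniformly smooth norms, every nonexpansive linear operator on $X$ has at most one spectral point on the unit circle. If it holds, every equivalent norm admits a nonexpansive linear operator whose spectrum is the closed unit disc. The property fails below $\beth_\omega$ and holds from the first $\omega$-Erdős cardinal on, and the latter bound is exact if $V=L$. If GCH is consistent with infinitely many strongly compact cardinals, the case $X=\ell_2(\aleph_\omega)$ is independent of ZFC.

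**Keywords.** Strongly positive operator; Nonexpansive mapping; Renorming; Peripheral spectrum; Erdős cardinal.

**2020 Mathematics Subject Classification.** 47H09, 47A12, 46B03, 46B26, 03E55.

## 1. Introduction

Let $X$ be a real Banach space and let $J$ be its normalized duality mapping, so that $J(x)$ consists of the $f\in X^*$ with $\langle x,f\rangle=\|x\|^2=\|f\|^2$. The space is smooth when $J$ is single-valued. It is superreflexive when it has an equivalent uniformly convex norm. Its density is the least cardinality of a dense subset. Operators are bounded and linear throughout. An operator $S$ is nonexpansive if $\|S\|\le1$, and scalar if $S\in\mathbf RI$.

Following Cai and Hu [4], an operator $A$ on a smooth space is called *strongly positive* if, for some $\bar\gamma>0$,

$$\langle Ax,J(x)\rangle\ge\bar\gamma\|x\|^2,\qquad \|aI-bA\|=\sup_{\|x\|\le1}|\langle(aI-bA)x,J(x)\rangle| \tag{1.1}$$

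for all $x\in X$, $a\in[0,1]$ and $b\in[-1,1]$. Every positive definite self-adjoint operator on a Hilbert space qualifies.

Such operators enter hierarchical variational inequalities, in which one seeks a common fixed point $x^*$ of nonexpansive mappings $T_k$ such that $\langle(A-f)x^*,J(x^*-p)\rangle\le0$ for every common fixed point $p$. Here $f$ is a strict contraction. Cai and Bu [3] treated a problem of this kind in uniformly smooth spaces. Ceng, Wen and Yao [5, Theorem 3.1] worked in reflexive spaces with normal structure and a uniformly Gateaux differentiable norm, using the scheme

$$\begin{cases}y_k=\alpha_kf(y_k)+\beta_kx_k+((1-\beta_k)I-\alpha_kA)T_ky_k,\\ x_{k+1}=\gamma_kf(y_k)+(I-\gamma_kA)T_ky_k.\end{cases}\tag{1.2}$$

Their underlying closed convex set satisfies $C\pm C\subset C$. It is therefore a Banach space in its own right, and we take $C=X$.

If $A=cI$, then (1.2) is the scheme with $A=I$ and data $f/c$, $c\alpha_k$, $c\gamma_k$. So the operator adds something only when it is non-scalar. This suggests the following question, which we have not found in the literature.

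*Which spaces carry a non-scalar strongly positive operator, whatever equivalent smooth norm they are given?*

The closest earlier results concern renormings that leave few operators of norm one. Bellenot [1], for separable spaces, and Jarosz [14], for all spaces, found equivalent norms whose only surjective linear isometries are $\pm I$. Bosznay and Garay [2] showed that typical finite-dimensional norms have no nontrivial norm-one projections. Fonf, Lin and Wojtaszczyk [11] renormed separable quasi-reflexive spaces of order one so that all nonexpansive operators are mean ergodic. Wu [23] recently proved rigidity for compact perturbations of the identity in non-Hilbert asymptotically transitive spaces. In another direction, Ketonen [17] and Dodos, Lopez-Abad and Todorcevic [8] used partition properties of large cardinals to find subsymmetric and unconditional sequences in spaces of large density.

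In this paper we answer the question for all infinite-dimensional superreflexive spaces. The answer depends only on the density $\kappa$, through a property $\mathrm{Sh}(\kappa)$ defined in Section 2. If $\mathrm{Sh}(\kappa)$ holds, every equivalent smooth norm admits a non-scalar strongly positive operator. If it fails, a typical norm admits none, although it is uniformly convex and uniformly smooth and so meets the geometric hypotheses of [3] and [5, Theorem 3.1]. This is Theorem 3.1. Theorem 3.2 locates $\mathrm{Sh}(\kappa)$ among the large cardinal properties. Finally, we show that the weak continuity of $J$ assumed in [5, Theorem 3.2] yields non-scalar strongly positive operators in every infinite density.

## 2. Preliminaries

The complexification $X_{\mathbf C}$ carries the norm $\|z\|=\max_s\|\mathrm{Re}(e^{is}z)\|$, and $\sigma(S)$ denotes the spectrum of the complex extension of $S$. If $S$ is nonexpansive, each $\lambda\in\sigma(S)$ with $|\lambda|=1$ is an approximate eigenvalue. A real approximate eigenvalue has approximate eigenvectors in $X$.

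Let $\mathcal N(X)$ be the Baire space of equivalent norms on $X$, with the topology of uniform convergence on bounded sets.

**Proposition 2.1.** [9, 10] *If $X$ is superreflexive, the norms that are both uniformly convex and uniformly smooth form a residual subset of $\mathcal N(X)$.*

**Proposition 2.2.** [13, Chapter 6] *An infinite-dimensional reflexive space $X$ of density $\kappa$ has a biorthogonal system $(e_\gamma,e^*_\gamma)_{\gamma\in\Gamma}$, with $|\Gamma|=\kappa$, whose vectors and functionals span norm-dense subspaces of $X$ and $X^*$, respectively.*

We take $\Gamma=\kappa\times\mathbf N$ and $\|e^*_\gamma\|=1$, and we write $x(\gamma)=e^*_\gamma(x)$. Then $\hat x=(x(\gamma))_\gamma$ belongs to $c_0(\Gamma)$. Each $f\in X^*$ vanishes at all but countably many $e_\gamma$.

**Proposition 2.3.** [20, Proposition 2.c.4] *Suppose that an operator on a real or complex Banach space is injective but not bounded below. Then for each $\delta>0$ its restriction to some infinite-dimensional closed subspace has norm at most $\delta$.*

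**Proposition 2.4.** [16] *If $S$ is a nonexpansive operator with no spectral point on the unit circle other than $1$, then $\|S^{n+1}-S^n\|\to0$.*

A partial map $\pi$ on a set $K$ *preserves* a relation $R\subset K^n$ if $\bar\alpha\in R\Leftrightarrow\pi\bar\alpha\in R$ for every $n$-tuple $\bar\alpha$ from its domain. It *has long orbits* if for each $n$ there is an $\alpha$ such that $\alpha,\pi\alpha,\dots,\pi^n\alpha$ are defined and distinct.

**Definition 2.1.** An infinite cardinal $\kappa$ has the *shift property*, written $\mathrm{Sh}(\kappa)$, if every countable family of finitary relations on $\kappa$ is preserved by some injective partial map with long orbits.

By a *structure* on $\kappa$ we mean one in a countable language that includes the usual order. "Definable" means first-order definable without parameters, and constants count as functions. For a structure $\mathfrak A$, let $\mathcal M(\mathfrak A)$ be the set of partial maps that preserve all definable relations and whose domains are closed under all definable functions.

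These maps are strictly increasing and commute with definable functions. Their ranges are closed under definable functions, and their inverses belong to $\mathcal M(\mathfrak A)$. Any partial map $\pi$ preserving all definable relations extends to a member of $\mathcal M(\mathfrak A)$ by the rule $g(\bar\alpha)\mapsto g(\pi\bar\alpha)$, for $g$ definable. Hence

$$\mathrm{Sh}(\kappa)\iff\text{for every structure }\mathfrak A\text{ on }\kappa,\text{ some }\pi\in\mathcal M(\mathfrak A)\text{ has long orbits.}\tag{2.1}$$

The relation $\kappa\to(\omega)^{<\omega}$ means that every two-colouring of the finite subsets of $\kappa$ has an infinite set on whose $n$-element subsets it is constant, for each $n$. The least such $\kappa$ is the first $\omega$-Erdős cardinal. The *free subset property* $\mathrm{Fr}(\kappa)$ means that every structure on $\kappa$ has an infinite subset no element of which is generated by the others.

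**Proposition 2.5.**

(i) (Silver; see [15, Section 9]) *If $\kappa\to(\omega)^{<\omega}$, every structure on $\kappa$ has an infinite set of order indiscernibles.*

(ii) [7] *If $V=L$, then $\mathrm{Fr}(\kappa)$ is equivalent to $\kappa\to(\omega)^{<\omega}$.*

(iii) [18] *$\mathrm{Fr}(\aleph_\omega)$ implies that there is an inner model with a measurable cardinal.*

## 3. Strongly positive operators and existence criteria

We begin by turning (1.1) into a spectral condition.

**Lemma 3.1.** *Let $X$ be smooth. If $S$ is a nonexpansive operator with $1,-1\in\sigma(S)$ and $c>r>0$, then $cI+rS$ is non-scalar and strongly positive. If $X$ is also uniformly convex, every non-scalar strongly positive operator has this form.*

*Proof.* The operator $A=cI+rS$ is non-scalar and satisfies the inequality in (1.1) with $\bar\gamma=c-r$. We have $\|aI-bA\|\le|a-bc|+|b|r$. Approximate eigenvectors of $S$ for $1$ and $-1$ show that the supremum in (1.1) is at least $\max_\pm|a-bc\pm br|=|a-bc|+|b|r$. This gives the identity in (1.1).

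Conversely, let $A$ be non-scalar and strongly positive. Write the infimum and supremum of $\langle Ax,J(x)\rangle$ on the unit sphere as $c-r$ and $c+r$, so that $c>r\ge0$. Taking $b=1/(1+c)$ and $a=bc$ in (1.1) gives $\|A-cI\|=r$. Thus $r>0$, and $S=(A-cI)/r$ has norm one.

For each $\theta=\pm1$ there are unit vectors $x_n$ with $\langle\theta Sx_n,J(x_n)\rangle\to1$. Hence $\|x_n+\theta Sx_n\|\to2$, and uniform convexity gives $Sx_n-\theta x_n\to0$. □

Let $X$ be reflexive, with the system of Proposition 2.2. For an injective partial map $\pi$ on $\kappa$, define $V_\pi$ on the span of the $e_\gamma$ by

$$(V_\pi x)(\alpha,i)=x(\pi\alpha,i).$$

Here we put $\pi\alpha=\infty$ outside the domain of $\pi$, and $x(\infty,i)=0$. The next proof uses the closing-off method by which projections are found in nonseparable reflexive spaces [19].

**Lemma 3.2.** *Let $X$ be an infinite-dimensional reflexive space of density $\kappa$. There is a structure $\mathfrak A_0$ on $\kappa$ such that, for every structure $\mathfrak A$ expanding it and every $\pi\in\mathcal M(\mathfrak A)$, the map $V_\pi$ extends to a nonexpansive operator on $X$. Moreover:*

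(i) *if $\pi$ has long orbits, then $V_\pi$ or $V_{\pi^{-1}}$ has the closed unit disc as its spectrum;*

(ii) *otherwise $\sigma(V_\pi)\subset\{0,1\}$.*

*Proof.* For $\bar c\in\mathbf Q^n$, $\bar i\in\mathbf N^n$ and $\bar\alpha\in\kappa^n$, put $w=\sum_jc_je_{(\alpha_j,i_j)}$. Choose $f_w\in X^*$ with $\|f_w\|\le1$ and $f_w(w)=\|w\|$. For each $\bar c$ and $\bar i$, include in $\mathfrak A_0$:

- the relations $\{\bar\alpha:\|w\|\le q\}$, for $q\in\mathbf Q$;
- countably many functions of $\bar\alpha$ whose values include every $\beta$ such that $f_w(e_{(\beta,i)})\ne0$ for some $i$.

Let $x$ be a finite rational combination of the $e_\gamma$, and let $w$ be its part supported on $\operatorname{ran}\pi\times\mathbf N$. Since $\pi$ preserves the relations, $\|V_\pi x\|=\|w\|$. Since $\operatorname{ran}\pi$ is closed under the functions, $f_w(x)=f_w(w)$. Hence $\|V_\pi x\|\le\|x\|$, and $V_\pi$ extends by density.

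As $\pi$ is strictly increasing, the orbit of a non-fixed point is strictly monotone.

(i) Replacing $\pi$ by $\pi^{-1}$ if necessary, we may assume that there are arbitrarily long increasing orbits. Each can be followed backwards only finitely often. So for every $n$ there are $\alpha_0<\dots<\alpha_{n+1}$ with $\pi\alpha_j=\alpha_{j+1}$ and $\alpha_0\notin\operatorname{ran}\pi$.

The vectors $e_{(\alpha_j,1)}$ have equal norms. Let $u_j$ be their normalizations. For $|\lambda|<1$, the vector $z=\sum_{j=0}^n\lambda^ju_j$ satisfies

$$(V_\pi-\lambda I)z=-\lambda^{n+1}u_n,\qquad (I-\lambda V_{\pi^{-1}})z=u_0-\lambda^{n+1}u_{n+1}.$$

The second equality gives $\|z\|\ge(1-|\lambda|^{n+1})/2$. Letting $n\to\infty$ in the first gives $\lambda\in\sigma(V_\pi)$. The spectrum is closed and $\|V_\pi\|\le1$, so (i) follows.

(ii) For some $m$, the map $\pi^m$ is defined only at fixed points of $\pi$. Then $\pi^{m+1}=\pi^m$, and hence $V_\pi^{m+1}=V_\pi^m$. □

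In the next three lemmas, $X$ is infinite-dimensional and uniformly convex, $\mathfrak A$ expands $\mathfrak A_0$, and $\prec$ is a well-ordering of $\Gamma$. Let $\mathcal P$ be the countable family of seminorms

$$p_{\bar c}(x)=\sup_{\gamma_1\prec\dots\prec\gamma_n}\Big|\sum_{j=1}^nc_jx(\gamma_j)\Big|,\qquad p_{R,\bar i}(x)=\sup_{\bar\beta\in R}\Big|\sum_{j=1}^nx(\beta_j,i_j)\Big|.$$

Here $\bar c\in\mathbf Q^n$, the relation $R\subset\kappa^n$ is nonempty and definable, and $i_1,\dots,i_n\in\mathbf N$ are distinct. Each $p\in\mathcal P$ is dominated by a multiple of $\|\hat x\|_\infty$.

Put $\Delta_p(x,h)=p(x+h)+p(x-h)-2p(x)$. For $p\in\mathcal P$ and $k\in\mathbf N$, let $\mathcal G(p,k)$ consist of the $N\in\mathcal N(X)$ for which there are $\varepsilon>0$ and $t\in(0,1/k)$ with

$$\sup\big\{|\Delta_N(x,th)-\varepsilon\Delta_p(x,th)|:\ 1/k\le\|x\|\le k,\ \|h\|\le k\big\}<\varepsilon t/k.\tag{3.1}$$

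This set is open. If $N_0$ is uniformly smooth and $\varepsilon>0$, then $N_0+\varepsilon p\in\mathcal G(p,k)$, because $\Delta_{N_0}(x,th)=o(t)$ uniformly on the set in (3.1). By Proposition 2.1, $\mathcal G(p,k)$ is dense. Thus

$$\mathcal G=\bigcap_{p\in\mathcal P,\ k\in\mathbf N}\mathcal G(p,k)$$

is residual. Adding small nonsmooth seminorms in order to obtain rigidity is an idea also found in Read's renorming of $c_0$ [21].

**Lemma 3.3.** *Let $N\in\mathcal G$ and let $E\subset X$ be a two-dimensional subspace. The only linear isometries of $(E,N)$ are $\pm I$.*

*Proof.* Let $U$ be such an isometry. We first show that $p(Uv)=p(v)$ for all $p\in\mathcal P$ and $v\in E$.

Let $u,v$ be a basis of $E$, and put $\varphi(s)=p(u+sv)$ and $\psi(s)=p(Uu+sUv)$. For $x=u+sv$ we have $\Delta_N(x,tv)=\Delta_N(Ux,tUv)$. So for all large $k$, (3.1) gives a $t_k\in(0,1/k)$ with

$$|\Delta_p(x,t_kv)-\Delta_p(Ux,t_kUv)|<2t_k/k.$$

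Dividing by $t_k$ and letting $k\to\infty$, we obtain

$$\varphi'_+(s)-\varphi'_-(s)=\psi'_+(s)-\psi'_-(s),\qquad s\in\mathbf R.\tag{3.2}$$

The union $\Sigma\subset\Gamma$ of the supports of the vectors in $E$ is countable. The restrictions $e^*_\gamma|_E$, together with $0$, form a countable compact subset of $E^*$. It follows that $p|_E$ is the maximum of a countable compact set of linear functionals. In particular, the one-sided derivatives of $\varphi$ take only countably many values.

The intervals $[\varphi'_-(s),\varphi'_+(s)]$ have disjoint interiors, lie in $[-p(v),p(v)]$, and cover its interior. The degenerate ones cover only a countable set. Therefore

$$2p(v)=\sum_s\big(\varphi'_+(s)-\varphi'_-(s)\big).$$

The same formula holds for $\psi$ and $p(Uv)$, so (3.2) gives $p(Uv)=p(v)$.

For all $x\in E$ outside countably many lines, both $x$ and $y=Ux$ have support exactly $\Sigma$. Fix such an $x$. Let $K_n(x)\subset\mathbf R^n$ be the closed absolutely convex hull of the tuples $(x(\gamma_1),\dots,x(\gamma_n))$ with $\gamma_1\prec\dots\prec\gamma_n$. Its support function at $\bar c$ is $p_{\bar c}(x)$, so $K_n(x)=K_n(y)$.

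The largest squared Euclidean norm on $K_n(x)$ is the sum of the $n$ largest numbers $x(\gamma)^2$. Hence $|\hat x|$ and $|\hat y|$ have the same decreasing rearrangement. For $0<\eta<\|\hat x\|_\infty$, the sets $F_\eta=\{\gamma:|x(\gamma)|>\eta\}$ and $F'_\eta=\{\gamma:|y(\gamma)|>\eta\}$ thus have the same finite size $n$.

The tuple indexed by $F_\eta$ exceeds every other tuple of $x$ in Euclidean norm by a fixed positive amount. Up to sign, it is therefore the only point of largest norm in $K_n(x)$. The same is true for $y$ and $F'_\eta$. Consequently the increasing bijection $\tau_\eta:F_\eta\to F'_\eta$ satisfies $y\circ\tau_\eta=\pm x$ on $F_\eta$, with a single sign.

Since the maps $\tau_\eta$ preserve absolute values, they extend one another as $\eta$ decreases, and the sign does not change. Their union is an increasing bijection of the well-ordered set $\Sigma$, so it is the identity. Thus $Ux=\pm x$ outside countably many lines, and $U=\pm I$. □

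**Lemma 3.4.** *Let $N\in\mathcal G$ and let $S$ be an $N$-nonexpansive operator on $X$. Suppose that some $\lambda\in\sigma(S)$ with $|\lambda|=1$ is not an eigenvalue. Then $p(Sh)\le p(h)$ for all $p\in\mathcal P$ and $h\in X$.*

*Proof.* Apply Proposition 2.3 to $S-\lambda I$ on $X_{\mathbf C}$. No infinite-dimensional reflexive space embeds in $c_0(\Gamma)$, so $z\mapsto\hat z$ is not bounded below on any of the resulting subspaces. Hence there are $z_n\in X_{\mathbf C}$ with

$$N(z_n)=1,\qquad (S-\lambda I)z_n\to0,\qquad \|\hat z_n\|_\infty\to0.$$

After multiplying $z_n$ by a unimodular scalar, we may assume that $N(\mathrm{Re}(\lambda z_n))=1$. Put $x_n=\mathrm{Re}\,z_n$. Then $N(x_n)\le1$ and $Sx_n-\mathrm{Re}(\lambda z_n)\to0$. It follows that $N(x_n)\to1$, $N(Sx_n)\to1$ and $p(Sx_n)\to0$.

Fix $h$. Take $k$ so large that $\|h\|,\|Sh\|\le k$ and that $\|x_n\|,\|Sx_n\|\in[1/k,k]$ for all large $n$. Let $\varepsilon$ and $t$ be as in (3.1). Nonexpansiveness gives

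$$\Delta_N(Sx_n,tSh)\le\Delta_N(x_n,th)+2\big(N(x_n)-N(Sx_n)\big).$$

By (3.1), as $n\to\infty$,

$$\Delta_p(Sx_n,tSh)\le\Delta_p(x_n,th)+2t/k+o(1)\le2tp(h)+2t/k+o(1).$$

The left side tends to $2tp(Sh)$. So $p(Sh)\le p(h)+1/k$ for all large $k$. □

The next lemma shows that such an operator is an average of the operators $\pm V_\pi$.

**Lemma 3.5.** *Suppose that an operator $S$ on $X$ satisfies $p_{R,\bar i}(Sh)\le p_{R,\bar i}(h)$ for all $R$, $\bar i$ and $h$. Then there are a compact space $\Omega_0\subset\mathcal M(\mathfrak A)$ and a signed Radon measure $\nu$ on it, with $\|\nu\|\le1$, such that*

$$f(Sx)=\int_{\Omega_0}f(V_\pi x)\,d\nu(\pi),\qquad x\in X,\ f\in X^*,\tag{3.3}$$

*the integrands being continuous.*

*Proof.* Let $K=\kappa\cup\{\infty\}$ be the one-point compactification of the discrete set $\kappa$. The functions $\beta\mapsto h(\beta,i)$ are continuous on $K$. Write $\overline R$ for the closure of $R$ in $K^n$.

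Fix a definable $R$, a tuple $\bar\alpha\in R$, and distinct $i_1,\dots,i_n$. The functional $h\mapsto\sum_j(Sh)(\alpha_j,i_j)$ is dominated by $p_{R,\bar i}(h)$, which is the supremum norm of $\bar\beta\mapsto\sum_jh(\beta_j,i_j)$ on $\overline R$. The Hahn–Banach and Riesz theorems give a signed Radon measure $\mu$ on $\overline R$, with $\|\mu\|\le1$, such that

$$\sum_j(Sh)(\alpha_j,i_j)=\int_{\overline R}\sum_jh(\beta_j,i_j)\,d\mu(\bar\beta),\qquad h\in X.\tag{3.4}$$

The case $n=1$, $R=\kappa$ shows that $(Se_{(\beta,i')})(\alpha,i)=0$ whenever $i\ne i'$. Put $s_i(\alpha,\beta)=(Se_{(\beta,i)})(\alpha,i)$. Substituting $h=e_{(\beta,i_j)}$ in (3.4) now gives

$$\mu\{\bar\beta:\beta_j=\beta\}=s_{i_j}(\alpha_j,\beta),\qquad\beta\in\kappa.\tag{3.5}$$

Taking for $R$ the diagonal of $\kappa^2$, we see that $s_i$ does not depend on $i$. Denote it by $s$.

Identify the compact space $\Omega=K^\kappa$ with the set of partial maps on $\kappa$. For $\bar\alpha\in R$ with $R$ definable, put

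$$\Omega(\bar\alpha,R)=\{\pi\in\Omega:\pi\bar\alpha\in\overline R\}.$$

Let $\Omega_0$ be the intersection of these closed sets. A point of $\kappa^n$ is isolated in $K^n$, so each $\pi\in\Omega_0$ maps tuples of $R$ from its domain into $R$. Applying this also to the complement of $R$, we see that $\pi$ preserves $R$.

If $g$ is definable and $\bar\beta\in\kappa^n$, the only point above $\bar\beta$ in the closure of the graph of $g$ is $(\bar\beta,g(\bar\beta))$. Hence the domain of each $\pi\in\Omega_0$ is closed under $g$. Thus $\Omega_0\subset\mathcal M(\mathfrak A)$.

Any finitely many of the sets $\Omega(\bar\alpha,R)$ contain a single one whose tuple lists all their entries without repetition: take the conjunction of the relations. This directs the pairs $(\bar\alpha,R)$ in which $\bar\alpha$ has no repetition.

For each such pair, transfer $\mu$ to $\Omega(\bar\alpha,R)$ by sending $\bar\beta$ to the map that takes $\alpha_j$ to $\beta_j$ and every other point to $\infty$. Let $\nu$ be a weak* cluster point of this net. It has norm at most one. Its support lies in every $\Omega(\bar\alpha,R)$, and hence in $\Omega_0$.

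For $\beta\in\kappa$ the set $\{\pi:\pi\alpha=\beta\}$ is clopen, so (3.5) shows that its $\nu$-measure is $s(\alpha,\beta)$. This is (3.3) for $x=e_\gamma$ and $f=e^*_{\gamma'}$, in which case the integrand is continuous. The general case follows by linearity and uniform approximation, since $\|V_\pi\|\le1$. □

We can now prove the main result.

**Theorem 3.1.** *Let $X$ be an infinite-dimensional real superreflexive Banach space of density $\kappa$.*

(i) *Suppose that $\mathrm{Sh}(\kappa)$ holds. Then every equivalent norm on $X$ admits a nonexpansive operator whose spectrum is the closed unit disc, and every equivalent smooth norm admits a non-scalar strongly positive operator. For this part, reflexivity of $X$ suffices.*

(ii) *Suppose that $\mathrm{Sh}(\kappa)$ fails. Then there is a residual set of uniformly convex and uniformly smooth norms in $\mathcal N(X)$ for which:*

- *every nonexpansive operator $S$ on $X$ has at most one spectral point on the unit circle, so that $\|S^{n+1}-S^n\|\to0$ or $\|S^{n+1}+S^n\|\to0$;*
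- *every strongly positive operator on $X$ is scalar.*

*In particular, every equivalent smooth norm on $X$ admits a non-scalar strongly positive operator if and only if $\mathrm{Sh}(\kappa)$ holds.*

*Proof.* (i) Apply Lemma 3.2 to the given norm. By (2.1), some $\pi\in\mathcal M(\mathfrak A_0)$ has long orbits. The assertions follow from Lemma 3.2(i) and Lemma 3.1.

(ii) Fix a uniformly convex norm $\|\cdot\|$ on $X$. Expand its structure $\mathfrak A_0$ to a structure $\mathfrak A$ by adding relations that witness the failure of $\mathrm{Sh}(\kappa)$. By Lemma 3.2,

$$\|V_\pi\|\le1\quad\text{and}\quad\sigma(V_\pi)\subset\{0,1\},\qquad\pi\in\mathcal M(\mathfrak A).\tag{3.6}$$

Let $N\in\mathcal G$ be uniformly convex and uniformly smooth. Such norms form a residual set. Suppose that an $N$-nonexpansive operator $S$ has two distinct spectral points on the unit circle.

Assume first that both are eigenvalues. If one is nonreal, let $E$ be spanned by the real and imaginary parts of an eigenvector for it. Otherwise let $E$ be spanned by real eigenvectors for $1$ and $-1$.

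In both cases $E$ is two-dimensional and invariant, $S|_E\ne\pm I$, and $|\det S|_E|=1$. The map $S|_E$ sends the unit ball of $(E,N)$ into itself and preserves area, so it is an isometry. This contradicts Lemma 3.3.

Thus one of the two points is not an eigenvalue, and Lemmas 3.4 and 3.5 give the representation (3.3). Write $d\nu=\theta\,d|\nu|$ with $\theta(\pi)=\pm1$. Give $X_{\mathbf C}$ the equivalent norm

$$|z|=\Big(\int_0^{2\pi}\|\mathrm{Re}(e^{is}z)\|^2\,ds\Big)^{1/2}.$$

Every $V_\pi$ is nonexpansive for this norm. The norm is uniformly convex, because $L^2([0,2\pi];X)$ is uniformly convex [6].

Let $\lambda$ be either of the two spectral points. Choose $z_n$ with $|z_n|=1$ and $(S-\lambda I)z_n\to0$, and real-linear functionals $F_n$ of norm one with $F_n(\lambda z_n)=1$. Applying (3.3) to real and imaginary parts, we get

$$\int F_n\big(\theta(\pi)V_\pi z_n\big)\,d|\nu|(\pi)=F_n(Sz_n)\to1.$$

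The integrands are at most $1$ and $\|\nu\|\le1$. So $|\nu|$ is a probability measure, and the integrands tend to $1$ in $L^1(|\nu|)$. Along a subsequence they tend to $1$ almost everywhere.

Uniform convexity then gives $\theta(\pi)V_\pi z_n-\lambda z_n\to0$ along this subsequence, for almost every $\pi$. Hence $\lambda\in\sigma(\theta(\pi)V_\pi)$ almost everywhere. This holds for both choices of $\lambda$, so some $V_\pi$ has two distinct spectral points on the unit circle. That contradicts (3.6).

The spectrum of a real operator is symmetric under conjugation, so a single spectral point on the circle is $1$ or $-1$. Proposition 2.4, applied to $S$ or $-S$, gives the assertion about powers. Finally, Lemma 3.1 shows that every strongly positive operator on $(X,N)$ is scalar. □

It remains to determine where the shift property holds. The forcing argument below adapts the method used for polarized partition relations by Shelah [22] and in [8].

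**Theorem 3.2.** *Let $\kappa$ be an infinite cardinal.*

(i) *$\mathrm{Sh}(\kappa)$ passes to larger cardinals. It fails if $\kappa<\beth_\omega$.*

(ii) *We have $\kappa\to(\omega)^{<\omega}\ \Rightarrow\ \mathrm{Sh}(\kappa)\ \Rightarrow\ \mathrm{Fr}(\kappa)$. Moreover, $\mathrm{Sh}(\kappa)$ implies that $\kappa\to(\omega)^{<\omega}$ holds in $L$.*

(iii) *If GCH holds and there are infinitely many strongly compact cardinals, then $\mathrm{Sh}(\aleph_\omega)$ holds in a forcing extension.*

*Proof.* (i) The first assertion follows by restricting relations. The singletons, viewed as unary relations, show that $\mathrm{Sh}(\aleph_0)$ fails. We use the classical stepping-up argument to pass from failure at $\kappa$ to failure at $2^\kappa$.

Let $\mathcal R$ witness failure at $\kappa$, and assume that it contains equality and the order. For distinct $x,y\in\{0,1\}^\kappa$, let $\delta(x,y)$ be the first place where they differ. On $\{0,1\}^\kappa$, consider the lexicographic order and the relations

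$$\{(x_1,y_1,\dots,x_n,y_n):x_j\ne y_j\text{ for all }j,\ (\delta(x_j,y_j))_{j\le n}\in R\},\qquad R\in\mathcal R.$$

An injective partial map $\pi$ preserving these induces a well-defined injective partial map $\rho:\delta(x,y)\mapsto\delta(\pi x,\pi y)$ that preserves $\mathcal R$.

An orbit $x_0,\dots,x_{n+1}$ of distinct points under $\pi$ is lexicographically monotone, so $\delta(x_0,x_1)\ne\delta(x_1,x_2)$. The ordinals $\delta(x_j,x_{j+1})$ therefore form a strictly monotone orbit of $\rho$. If $\pi$ had long orbits, so would $\rho$, which is impossible.

(ii) For the first implication, shift an increasing sequence of indiscernibles given by Proposition 2.5(i).

For the second, fix a structure $\mathfrak A$ and take $\pi\in\mathcal M(\mathfrak A)$ with long orbits. The sets $M_k=\operatorname{dom}\pi^k\cap\operatorname{ran}\pi^k$ decrease and are closed under definable functions. Each contains a non-fixed point. No non-fixed point belongs to all of them, since its orbit would contain an infinite decreasing sequence of ordinals.

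Hence $\xi_k=\min(M_k\setminus M_{k+1})$ exists for infinitely many $k$. Keep an infinite set of indices along which $\xi_k$ increases. A standard minimization argument (cf. [18]) shows that these points are free.

Indeed, suppose that $\xi_k=g(\bar\eta,\bar\zeta)$, where $g$ is definable, $\bar\eta$ consists of earlier points, and $\bar\zeta$ consists of later ones. Replace $\bar\eta$ by the lexicographically least tuple of ordinals below $\xi_k$ that satisfies this equation. The new tuple is definable from $\xi_k$ and $\bar\zeta$, so it lies in $M_k$. By minimality of $\xi_k$, it lies in $M_{k+1}$. So does $\bar\zeta$, and hence $\xi_k\in M_{k+1}$, a contradiction.

For a structure in $L$, an infinite free set gives an infinite branch through the tree of finite free sequences. Well-foundedness is absolute, so $\mathrm{Fr}(\kappa)$ passes to $L$. Proposition 2.5(ii) gives the last assertion.

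(iii) Let $\kappa_1<\kappa_2<\cdots$ be strongly compact. Put $\lambda_0=\omega$ and $\lambda_n=\kappa_n^{+n}$. Force with the full-support product $\mathbb P$ of the Lévy collapses

$$\mathbb P_n=\mathrm{Col}(\lambda_{n-1}^+,<\kappa_n),\qquad n\ge1.$$

In the extension, $\sup_n\kappa_n=\aleph_\omega$. The initial product $\mathbb P_{\le n}$ has size at most $\lambda_n$. Both $\mathbb P_{n+1}$ and $\mathbb P_{>n}$ are closed under descending sequences of length $\lambda_n$, so they add no subsets of $\lambda_n$.

Fix a condition $q$ and a name for countably many relations on $\sup_n\kappa_n$. Let $D_m=\prod_{n=1}^m[\lambda_n]^n$, where $[\lambda]^n$ denotes the set of $n$-element subsets of $\lambda$. List a member of $D_m$ as a tuple, block by block and in increasing order within each block. Record which of the relations hold at which choices of its positions. This record, its *type*, is coded by a subset of $\omega$. Thus the types on $D_m$ are coded by a set $t_m\subset D_m\times\omega$.

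It suffices to find $q'\le q$ and sets $z_n\in[\lambda_n\setminus\lambda_{n-1}]^{n+1}$ such that

$$q'\text{ forces that, for each }m,\text{ the type is constant on }\textstyle\prod_{n\le m}[z_n]^n.\tag{3.7}$$

For then the map sending every element of each $z_n$, except the last, to the next one preserves the relations and has long orbits.

Let $B_m$ be the set of ground-model subsets of $\mathbb P_{\le m}\times D_m\times\omega$, regarded as names for subsets of $D_m\times\omega$. For $m=0$ both empty products are singletons. We have $|B_m|=\lambda_m^+$. In the extension by $\mathbb P_{>m}$, the set $t_m$ has a $\mathbb P_{\le m}$-name of this form, and that name lies in the ground model. By countable closure, we may therefore assume that $q$ forces $t_m$ to be named by some $b_m\in B_m$, for every $m$.

Let $G_n$ be generic for $\mathbb P_n$ alone. For $b\in B_n$ and $a\in[\lambda_n]^n$, put

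$$b[a]=\{(r,d,k):((r,r'),(d,a),k)\in b\text{ for some }r'\in G_n\}.$$

This is a $\mathbb P_{\le n-1}$-name for the section of $b$ at $a$. By closure it belongs to $B_{n-1}$. So in $V[G_n]$, each $b\in B_n$ defines a colouring $a\mapsto b[a]$ of $[\lambda_n]^n$ with colours in $B_{n-1}$.

Let $s\subset B_n$ be a ground-model set of size less than $\kappa_n$. In $V[G_n]$, the joint colouring given by all $b\in s$ has at most $2^{\lambda_{n-1}^+}=\kappa_n$ colours, and GCH still holds from $\kappa_n$ on. The Erdős–Rado relation $\kappa_n^{+n}\to(\omega)^n_{\kappa_n}$ supplies a homogeneous set. We can thus choose $r_{n,s}\le q(n)$ and $z_{n,s}\in[\lambda_n\setminus\lambda_{n-1}]^{n+1}$ such that $r_{n,s}$ forces $z_{n,s}$ to be homogeneous for every $b\in s$.

By strong compactness, there is a $\kappa_n$-complete ultrafilter $\mathcal U_n$ on these sets $s$ that contains $\{s:b\in s\}$ for each $b\in B_n$.

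We now work in the ground model through stages $m=1,2,\dots$. At stage $m$, put $b_{m,m}=b_m$ and treat $n=m,m-1,\dots,1$ in turn. For every $s$ containing $b_{m,n}$, strengthen the current $r_{n,s}$ so that it decides the colour of $z_{n,s}$ under $b_{m,n}$. Since $|B_{n-1}|<\kappa_n$, this colour has a single value $b_{m,n-1}\in B_{n-1}$ for all $s$ in some set $Z_{m,n}\in\mathcal U_n$.

Finally, choose $s_n\in\bigcap_{m\ge n}Z_{m,n}$ and put $z_n=z_{n,s_n}$. Let $q'(n)$ be a lower bound for the successive values of $r_{n,s_n}$.

For $a_n\in[z_n]^n$, the condition $q'$ forces the section of $b_{m,n}$ at $a_n$ to equal $b_{m,n-1}$. Taking $n=m,\dots,1$ in turn, we see that the type of $(a_1,\dots,a_m)$ is forced to be $b_{m,0}$. This proves (3.7). □

**Corollary 3.1.** *For an infinite-dimensional real superreflexive space $X$, let $P(X)$ be the statement that every equivalent smooth norm on $X$ admits a non-scalar strongly positive operator.*

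(i) *$P(X)$ fails if the density of $X$ is below $\beth_\omega$. In particular, it fails for $\ell_p$ and $L_p[0,1]$, $1<p<\infty$.*

(ii) *$P(X)$ holds if the density of $X$ is at least the first $\omega$-Erdős cardinal. If $V=L$, the converse is true.*

(iii) *The existence of an $X$ satisfying $P(X)$ is equiconsistent with the existence of an $\omega$-Erdős cardinal.*

(iv) *$P(\ell_2(\aleph_\omega))$ implies that there is an inner model with a measurable cardinal. It is independent of ZFC, provided that ZFC + GCH is consistent with infinitely many strongly compact cardinals.*

*Proof.* Combine Theorems 3.1 and 3.2 with Proposition 2.5(iii). For the negative half of the independence statement, apply (i) in a model of $2^{\aleph_0}>\aleph_\omega$. □

The second convergence theorem of Ceng, Wen and Yao [5, Theorem 3.2] also assumes that $J$ is weakly sequentially continuous. Under that assumption the density plays no role.

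**Proposition 3.1.** *Every infinite-dimensional smooth reflexive space with a weakly sequentially continuous normalized duality mapping carries a non-scalar strongly positive operator.*

*Proof.* If $w_n\rightharpoonup0$, the integral formula used by Gossez and Lami Dozo [12] gives

$$\|x+w_n\|^2-\|w_n\|^2=2\int_0^1\langle x,J(w_n+sx)\rangle\,ds\to\|x\|^2.\tag{3.8}$$

Take unit vectors $y_n\rightharpoonup0$ and put $f_n=J(y_n)$, so that $f_n\rightharpoonup0$. We claim that $\limsup_n\|g+af_n\|^2\le\|g\|^2+a^2$ for all $g\in X^*$ and $a\in\mathbf R$.

Pass to a subsequence that realizes the upper limit, and choose unit vectors $z_n$ at which $g+af_n$ attains its norm. We may assume that $z_n\rightharpoonup z$ and $\|z_n-z\|\to d$. By (3.8), $\|z\|^2+d^2=1$. The claim follows from

$$(g+af_n)(z_n)\le\|g\|\|z\|+|a|d+o(1).$$

By compactness of finite-dimensional spheres, we may pass to a subsequence for which

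$$\|x+ay_m\|^2\le(1+2^{-m})(\|x\|^2+a^2),\qquad x\in\operatorname{span}\{y_1,\dots,y_{m-1}\},\ a\in\mathbf R,$$

and for which the same estimate holds for the $f_m$. Put $\theta_n=\prod_{m\ge n}(1+2^{-m})^{-1}$, so that $\theta_n\to1$. Iteration, followed by duality for the second inequality, gives

$$\Big\|\sum_na_ny_n\Big\|^2\le\sum_n\frac{a_n^2}{\theta_n},\qquad\sum_n\theta_nf_n(x)^2\le\|x\|^2.$$

Hence $Sx=\sum_n(-1)^n\theta_nf_n(x)y_n$ defines a nonexpansive operator. Moreover,

$$\|Sy_k-(-1)^k\theta_ky_k\|^2\le\sum_{n\ne k}\theta_nf_n(y_k)^2\le1-\theta_k\to0.$$

Thus $1,-1\in\sigma(S)$, and Lemma 3.1 applies. □

**Remark 3.1.** We compare Theorem 3.1 with earlier work and record its limits.

(i) The renormings of Bellenot [1] and Jarosz [14] control surjective isometries, and Jarosz's theorem holds in every density. Theorem 3.1(ii) controls the unimodular spectrum of all nonexpansive operators. Part (i) shows that, for superreflexive spaces, its density restriction is exactly the necessary one.

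(ii) In [8, 17], partition properties are sufficient conditions for the existence of special sequences. Here the partition property is also necessary, for each individual infinite-dimensional superreflexive space.

(iii) The obstruction comes from the norm identity in (1.1). The inequality in (1.1) alone holds for every $I+B$ with $\|B\|<1$.

(iv) Theorem 3.1(ii) concerns operators on the whole space. We do not claim that one norm works for all closed subspaces at once. We also do not know whether the criterion remains necessary for reflexive spaces that are not superreflexive.
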